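# Hyperbolic Space as the Feature Manifold of a Random Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which spaces of constant curvature arise as the feature manifold of an infinitely wide hidden layer with Gaussian weights. We find an explicit activation function for which this manifold is exactly hyperbolic space, in every input dimension $d\ge2$. For $d\ge3$ we classify all the solutions: the even part of the squared derivative of a hyperbolic activation is unique up to scaling, and no activation gives a sphere. We then ask how many units are needed to reproduce a hyperbolic ball of radius $R$ with fixed distortion. About $d\,e^{2R}$ random units suffice. Conversely, a single layer with arbitrary weights and locally Lipschitz activations needs about $d\,e^{(2-2/d)R}$ units. Both estimates hold up to factors polynomial in $R$ and $\log d$. The lower bound is attained in this sense when $d=2$ and when $d\ge R$. It follows from a volume inequality for networks of finite width, which is sharp in even dimensions up to a logarithmic factor.

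## 1. Introduction

A smooth positive-definite kernel places its inputs on a surface in Hilbert space. Lengths measured along this surface define a Riemannian metric, which can be read off from the kernel (Burges, 1999; Amari and Wu, 1999). When the kernel comes from an infinitely wide neural network (Williams, 1998), the metric is determined by the activation function.

Cho and Saul (2011) computed this metric for arc-cosine kernels. The kernel of degree one, whose activation is the rectifier, turned out to be flat. For $d\ge3$, the kernels of higher degree have negative scalar curvature that decays with distance from the origin. Zavatone-Veth et al. (2023) extended the calculation to general smooth activations. They found negative curvature in all their examples and left this tendency for future study.

In this paper, we reverse the direction of these calculations and prescribe the geometry. The rectifier produces Euclidean space. Is there an activation that produces hyperbolic space, or a sphere? The hyperbolic case is of particular interest because that geometry is widely used to represent hierarchies (Nickel and Kiela, 2017), usually by building it into the model.

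Our first contribution answers this question for one hidden layer with Gaussian weights. Hyperbolic space is produced by an activation that is linear near zero and logarithmic at infinity. For $d\ge3$ this solution is unique in a precise sense, and the sphere cannot occur even locally. We also explain the observed tendency toward negative curvature: for activations with a continuous, nonzero derivative at zero, the scalar curvature is always nonpositive in a weighted average, though it can be positive at individual points.

Our second contribution concerns finite width. A hyperbolic ball of radius $R$ has volume exponential in $(d-1)R$, yet roughly $d\,e^{2R}$ random units reproduce its metric. When $d\ge R$, no choice of weights or activations in a single layer saves more than a factor polynomial in $R$ and $\log d$. In the plane, the optimal width is $e^{R}$ up to such factors. For fixed $d\ge3$ we do not determine the optimal exponent, but we confine it to $[2-2/d,\,2]$.

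Several earlier results are related to ours. Simon et al. (2022) design activations that yield a prescribed dot-product kernel on a sphere of inputs, where the metric is round by symmetry. Wu et al. (2026) prove a coarse, probabilistic form of hyperbolicity for the negative logarithm of a kernel built from Gaussian tuning curves. Poole et al. (2016) bound the length of curves in a layer with bounded monotone activations; our volume inequality is a $d$-dimensional counterpart that needs neither assumption. Kratsios et al. (2023) bound the distortion with which networks embed trees, using straight-line distances in feature space. Our results concern distances along the surface. For these, the ambient dimension alone is no obstacle, since all of hyperbolic space embeds isometrically in a Euclidean space of finite dimension (Nash, 1956).

Section 2 treats infinite width, section 3 treats finite width, and section 4 lists open problems. The longer derivations appear in the appendices.

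## 2. Analysis

### 2.1. Kernels with general activation functions

Let $d\ge2$, let $w$ be a standard Gaussian vector in $\mathbb R^d$, and let $Z$ be a standard Gaussian scalar. We study the kernel

$$k(x,y)=\mathbb E\,[\phi(w\cdot x)\,\phi(w\cdot y)], \tag{1}$$

whose feature map $\Phi$ sends $x$ to the random variable $\phi(w\cdot x)\in L^2$. We call $\phi$ *admissible* if it is nonconstant and locally absolutely continuous, with $\mathbb E\,\phi'(rZ)^2<\infty$ for every $r>0$. The arc-cosine kernels of degree $n\ge1$ (Cho and Saul, 2009) have the admissible activations $\sqrt2\,\Theta(t)\,t^n$, where $\Theta$ is the step function.

### 2.2. Riemannian geometry

#### 2.2.1. Metric

For admissible $\phi$, the feature map is continuously differentiable away from the origin (see Appendix A). Its metric is

$$g_x(v,v)=\mathbb E\,[\phi'(w\cdot x)^2\,(w\cdot v)^2]. \tag{2}$$

The metric depends on $\phi$ only through the function

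$$h(r)=r\,\mathbb E\,\phi'(rZ)^2=\frac1{\sqrt{2\pi}}\int_0^\infty\big[\phi'(t)^2+\phi'(-t)^2\big]\,e^{-t^2/2r^2}\,dt. \tag{3}$$

This is a Laplace transform in the variable $1/r^2$. Hence $h$ is positive and analytic on $(0,\infty)$, and it determines the bracketed function almost everywhere. Differentiating gives $h'(r)=\mathbb E[Z^2\phi'(rZ)^2]>0$.

Put $r=\|x\|$. Splitting $w$ into components parallel and orthogonal to $x$, we obtain

$$g=h'(r)\,dr^2+r\,h(r)\,d\Omega^2, \tag{4}$$

where $d\Omega^2$ is the metric of the unit sphere. This is the polar form of the metric found by Zavatone-Veth et al. (2023). Table 1 gives some examples.

**Table 1:** Geometry induced by different activations. The third row is the smoothed arc-cosine kernel of Cho and Saul (2011), where $\Psi_\sigma$ is the Gaussian distribution function with variance $\sigma^2$. The last row is derived in section 2.3.

| $\phi(t)$ | $h(r)$ | Geometry |
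|---|---|---|
| $\sqrt2\,\Theta(t)\,t$ | $r$ | Euclidean |
| $\sqrt2\,\Theta(t)\,t^n,\ n\ge2$ | $n^2(2n-3)!!\,r^{2n-1}$ | cone |
| $\sqrt2\,\Psi_\sigma(t)$ | $r/(\pi\sigma\sqrt{\sigma^2+2r^2})$ | incomplete, of finite radius |
| $\phi_H(t)$ | $r/(4+4r)$ | hyperbolic |

#### 2.2.2. Curvature

Set $ds=\sqrt{h'}\,dr$ and $f=\sqrt{rh}$, so that $g=ds^2+f^2d\Omega^2$. For such a metric, planes containing the radial direction have sectional curvature $K_{\rm rad}=-f_{ss}/f$. Planes orthogonal to it, which exist for $d\ge3$, have curvature $K_{\rm tan}=(1-f_s^2)/f^2$ (Petersen, 2016, chapter 4). The scalar curvature is

$$S=2(d-1)K_{\rm rad}+(d-1)(d-2)K_{\rm tan}.$$

In terms of $p=rh'/h$, a direct calculation gives

$$f_s=\frac{1+p}{2\sqrt p}\ge1,\qquad K_{\rm tan}=-\frac{(p-1)^2}{4p\,rh},\qquad K_{\rm rad}=-\frac{(p-1)\,p'}{4p^2h}. \tag{5}$$

For arc-cosine kernels, $p=2n-1$, and so

$$S=-\frac{(d-1)(d-2)(n-1)^2}{n^2(2n-1)!!\,r^{2n}}.$$

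This is one third of the value in eq. (20) of Cho and Saul (2011). The correction leaves their qualitative conclusions unchanged.

**Theorem 1.** *Let $\phi$ be admissible. Then $K_{\rm tan}\le0$ at every $r>0$. If also $\phi'$ is continuous and nonzero at $0$, then*

$$\int_0^r S\,f^{d-1}\,df\;\le\;0\qquad\text{for every } r>0, \tag{6}$$

*where the integral is improper at the origin. In that case, $S\ge0$ everywhere only if the metric is Euclidean.*

*Proof.* The first claim is contained in eq. (5). For the second, consider $m=f^{d-2}(1-f_s^2)\le0$, which is the familiar mass function of a spherically symmetric space. Differentiation gives $dm=S f^{d-1}df/(d-1)$. As $r\to0$, both $h/r$ and $h'$ tend to $\phi'(0)^2$, so that $p\to1$, $f\to0$ and $m\to0$. The integral in eq. (6) therefore equals $(d-1)m(r)\le0$. If $S\ge0$, then $m\equiv0$. Hence $p\equiv1$ and $h$ is linear. ∎

The average in eq. (6) cannot be replaced by a pointwise inequality. For $\phi(t)=t-t^3/3$ we have $h=r-2r^3+3r^5$, and $p$ crosses $1$ with positive slope at $r=1/\sqrt3$. There $K_{\rm rad}$ vanishes to first order and $K_{\rm tan}$ to second order, so $S>0$ at slightly smaller radii.

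### 2.3. A hyperbolic kernel

Define

$$\psi(t)=\int_0^\infty y\,e^{-y^2/2-|t|y}\,dy=1-|t|\,e^{t^2/2}\!\int_{|t|}^\infty e^{-u^2/2}\,du,\qquad \phi_H(t)=\frac12\int_0^t\sqrt{\psi(u)}\,du. \tag{7}$$

The first integral shows that $\psi$ is 2-Lipschitz, that

$$0<\psi(t)\le\min(1,t^{-2}), \tag{8}$$

and that $t^2\psi(t)\to1$ as $|t|\to\infty$. Thus $\phi_H$ is odd and strictly increasing. It behaves like $t/2$ near zero and like $\frac12\log t$ for large $t$.

**Theorem 2.** *For every $d\ge2$, the feature map of $\phi_H$ is a $C^1$ embedding of $\mathbb R^d$. Its image, with the induced metric, is isometric to the whole of the hyperbolic space $\mathbb H^d$ of curvature $-1$. The distance along the surface satisfies*

$$\cosh\operatorname{dist}(x,y)=\frac{(2+\|x\|)(2+\|y\|)-x\cdot y}{4\sqrt{(1+\|x\|)(1+\|y\|)}}. \tag{9}$$

*Proof.* Substituting $z=uy$ and then integrating over $y$, we find

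$$\mathbb E\,\psi(rZ)=\sqrt{\frac2\pi}\int_0^\infty\!\!\int_0^\infty y\,e^{-(y^2+z^2)/2-ryz}\,dz\,dy=\int_0^\infty\frac{du}{(1+2ru+u^2)^{3/2}}=\frac1{1+r}. \tag{10}$$

The last step uses the antiderivative $(u+r)/\big((1-r^2)\sqrt{1+2ru+u^2}\big)$, and continuity at $r=1$. Hence $h=r/(4+4r)$, and eq. (4) becomes

$$g=\frac{dr^2}{4(1+r)^2}+\frac{r^2\,d\Omega^2}{4(1+r)}=ds^2+\sinh^2\!s\;d\Omega^2,\qquad s=\tfrac12\log(1+r). \tag{11}$$

This is the hyperbolic metric in geodesic polar coordinates, and $s$ ranges over all of $[0,\infty)$.

Since $\phi_H'$ is bounded and continuous, $\Phi$ is also $C^1$ at the origin. The map $x\mapsto s\,x/r$ is a $C^1$ diffeomorphism of $\mathbb R^d$, so the isometry extends across the origin. The map $\Phi$ is injective because $\phi_H$ is strictly increasing, and proper because $|\phi_H(t)|\to\infty$. Finally, eq. (9) is the hyperbolic law of cosines, with $\cosh s=(2+r)/(2\sqrt{1+r})$ and $\sinh s=r/(2\sqrt{1+r})$. ∎

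### 2.4. Kernels of constant curvature

We now show that the rectifier and $\phi_H$ account for every metric of constant curvature in this family.

**Theorem 3.** *Let $d\ge3$, let $\phi$ be admissible, and let $\kappa\in\mathbb R$. The metric has constant sectional curvature $\kappa$ on some nonempty open subset of $\mathbb R^d\setminus\{0\}$ if and only if one of the following holds:*

1. *$\kappa=0$, and $\phi'(t)^2+\phi'(-t)^2$ is constant almost everywhere;*
2. *$\kappa<0$, and for some $a>0$, $\ \phi'(t)^2+\phi'(-t)^2=\dfrac{a^2}{2|\kappa|}\,\psi(at)$ almost everywhere.*

*In particular, $\kappa>0$ never occurs, and the only odd increasing activations with $\kappa=-1$ are the functions $\phi_H(at)$.*

*Proof.* In case 1, the function $h$ is linear and the metric is Euclidean. In case 2, $h$ is the same as for the activation $|\kappa|^{-1/2}\phi_H(at)$, so Theorem 2 applies after rescaling.

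Conversely, suppose that the curvature equals $\kappa$ on an open set. By analyticity, $K_{\rm tan}=\kappa$ for all $r>0$, so $\kappa\le0$. If $\kappa=0$, then $p\equiv1$ and $h$ is linear. Uniqueness of the transform in eq. (3) gives case 1.

If $\kappa<0$, we rescale $\phi$ so that $\kappa=-1$. Regard $v=1/h$ as a function of $u=1/r$, with derivative $\dot v=r^2h'/h^2>0$. Eq. (5) then takes the form

$$K_{\rm tan}=-\frac{(u\dot v-v)^2}{4\dot v}.$$

Thus $v$ solves the Clairaut equation $v=u\dot v\pm2\sqrt{\dot v}$, with a fixed sign. Differentiating gives

$$\big(u\pm\dot v^{-1/2}\big)\,\ddot v=0,$$

and by analyticity one factor vanishes identically. If it is the first, then $v=-1/u$, which contradicts $h>0$. Hence $v=c^2u\pm2c$ for some $c>0$. Positivity as $u\to0$ excludes the minus sign.

We conclude that $h=r/(c^2+2cr)$. This is the function $h$ of the activation $\phi_H(2t/c)$, and uniqueness in eq. (3) gives case 2. ∎

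## 3. Extensions

We now turn to layers with finitely many units. A *layer of width $N$* is a map

$$\Phi(x)=\big(\phi_1(w_1\cdot x),\dots,\phi_N(w_N\cdot x)\big). \tag{12}$$

The weights $w_i\in\mathbb R^d$ are arbitrary, and the $\phi_i:\mathbb R\to\mathbb R$ are arbitrary locally Lipschitz functions. Biases and scale factors are absorbed in the $\phi_i$. The metric and volume are

$$g^N=\sum_i\phi_i'(w_i\cdot x)^2\,w_iw_i^\top,\qquad \operatorname{Vol}(E)=\int_E\sqrt{\det g^N}\,dx,$$

where $g^N$ is defined almost everywhere.

### 3.1. Random weights

By eq. (11), the inputs with $\|x\|\le e^{2R}-1$ form a hyperbolic ball of radius $R$. At the edge of this ball, the tangential part of the metric comes mainly from the units with $|w\cdot x|\lesssim1$. These make up a fraction of about $e^{-2R}$ of all units, whatever the dimension. This suggests the width in part (a) below.

**Theorem 4.** *There is an absolute constant $C$ such that the following hold for all $R\ge1$ and $\varepsilon,\delta\in(0,\frac12]$.*

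*(a) Let $d\ge2$, let the $w_i$ be independent standard Gaussian vectors, and let $\phi_i=\phi_H/\sqrt N$. Suppose that*

$$N\ge C\varepsilon^{-2}\,d\,e^{2R}\Big(R+\log\frac d{\varepsilon\delta}\Big).$$

*Then with probability at least $1-\delta$, we have $(1-\varepsilon)g\le g^N\le(1+\varepsilon)g$ throughout the hyperbolic ball of radius $R$, where $g$ is the hyperbolic metric.*

*(b) For $d=2$, there is another explicit activation, used with independent weights uniform on the unit circle, for which the same conclusion holds on a disc of hyperbolic radius $R$ whenever $N\ge C\varepsilon^{-2}e^{R}\big(R+\log\frac1{\varepsilon\delta}\big)$.*

The proof is in Appendix B. Part (b) uses the solution $h=r/(4-4r)$ that was discarded in the proof of Theorem 3. It is available once the weights and inputs are bounded.

### 3.2. Volume growth

To see whether other weights could do better, we bound the volume that any layer can place within a given distance of a point. Let $\omega_d$ be the volume of the Euclidean unit ball.

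**Theorem 5.** *Consider any layer of width $N$ and any input $x_0$. Let $E\subset\mathbb R^d$ be measurable, and suppose that every point of $E$ is joined to $x_0$ by a Lipschitz path whose image under $\Phi$ has length at most $R$. Then*

$$\operatorname{Vol}(E)\le\left(\frac{45\,N\log(1+\sqrt N)}{d}\right)^{d/2}\omega_dR^d. \tag{13}$$

The proof is in Appendix C. Projecting onto each set of $d$ coordinates gives only the factor $\binom Nd$, which is of order $N^d$. Eq. (13) halves this exponent. The gain comes from expressing the volume as a weighted count of the vertices of a random polyhedron.

The exponent $d/2$ cannot be lowered when $d$ is even. Let $P$ be the product of $d/2$ regular $m$-gons, with facet inequalities $w_i\cdot x\le1$, so that $N=md/2$. Take the rectifiers $\phi_i(t)=\lambda\max(t-1,0)$. Then $\Phi$ vanishes on $P$, and all $m^{d/2}$ vertices of $P$ are at distance zero from the origin.

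Just outside each vertex is a cone in which exactly $d$ units are active. For large $\lambda$, these cones contain disjoint regions, each mapped linearly onto an orthant of a Euclidean ball of radius $R$. Their total volume is

$$m^{d/2}\,2^{-d}\,\omega_dR^d=\Big(\frac N{2d}\Big)^{d/2}\omega_dR^d.$$

This matches eq. (13) up to a factor $(C\log N)^{d/2}$.

### 3.3. Optimal width

Let $B_R\subset\mathbb H^d$ be an open ball of radius $R$, with metric $g_H$. We say that a layer *realizes $B_R$ with distortion $D$* if there is a locally bi-Lipschitz homeomorphism $\Gamma$ from $B_R$ onto an open subset of $\mathbb R^d$ such that

$$D^{-2}g_H\le\Gamma^*g^N\le D^2g_H\quad\text{almost everywhere.}$$

This definition leaves the input coordinates free, as well as the weights and activations. Let $W_D(d,R)$ be the least width of such a layer.

**Theorem 6.** *Let $d\ge2$ and $R\ge2$. Every layer of width $N$ that realizes $B_R$ with distortion $D$ satisfies*

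$$N\log(1+\sqrt N)\;\ge\;\frac{d\,e^{(2-2/d)R}}{405\,D^4R^2}. \tag{14}$$

*In particular, no layer of finite width realizes all of $\mathbb H^d$ with finite distortion. For fixed $D>1$,*

$$\log W_D(2,R)=R+O(\log R),$$

$$\log W_D(d,R)=2R+\log d+O\big(\log(R+\log d)\big)\qquad\text{for } d\ge R,$$

*where the implied constants depend only on $D$.*

*Proof.* The hyperbolic volume of $B_R$ is

$$d\,\omega_d\int_0^R\sinh^{d-1}\!s\,ds\;\ge\;\omega_d\,\frac{\sinh^dR}{\cosh R}\;\ge\;\omega_d\,3^{-d}e^{(d-1)R}.$$

The set $E=\Gamma(B_R)$ has at least $D^{-d}$ times this volume. The map $\Phi\circ\Gamma$ is $D$-Lipschitz, so Theorem 5 applies to $E$ with radius $DR$. Raising the resulting inequality to the power $2/d$ gives eq. (14).

Theorem 4, with $\delta=\frac12$ and $\varepsilon=\min(\frac12,1-D^{-2})$, gives the upper bounds on $W_D$. These also show that $\log(1+\sqrt{W_D})=O(R+\log d)$. The matching lower bounds now follow from eq. (14), since $(2-2/d)R$ equals $R$ for $d=2$ and is at least $2R-2$ for $d\ge R$. ∎

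## 4. Discussion

For one infinitely wide Gaussian layer in dimension $d\ge3$, the three model geometries have different fates. Euclidean space is produced by the rectifier, hyperbolic space by the activation $\phi_H$, and the sphere by no admissible activation. At finite width, every layer has polynomial volume growth, so hyperbolic balls require exponentially many units. When $d\ge R$, random Gaussian weights come close to the minimum.

Several questions remain. For fixed $d\ge3$, Theorems 4 and 6 leave the exponent of the optimal width between $2-2/d$ and $2$. We do not know whether the logarithm in eq. (13) is needed. Our obstructions use the structure of a single layer, and it would be useful to know how much width a second layer saves. Finally, we have not tested the hyperbolic kernel on data. Classifiers depend on inner products as well as on lengths along the surface, so its practical value is a separate question.

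## Appendix A. Derivation of the metric

Let $\phi$ be admissible. The bound $|\phi(t)-\phi(0)|^2\le|t|\,\big|\int_0^t\phi'^2\big|$ and Fubini's theorem show that $\phi(w\cdot x)\in L^2$.

Consider the map $x\mapsto\phi'(w\cdot x)\,w$, with values in $L^2$. If $\phi'$ is bounded and continuous, this map is continuous on $\mathbb R^d$ by dominated convergence. In general, approximate $\phi'$ by bounded continuous functions in $L^2(e^{-t^2/2\rho^2}dt)$. The corresponding maps converge uniformly on compact subsets of $\{0<\|x\|<\rho\}$. As $\rho$ is arbitrary, the map is continuous away from the origin.

The fundamental theorem of calculus along segments identifies this map as the derivative of $\Phi$. Eq. (2) follows.

## Appendix B. Derivation of the bounds for random weights

Write $\varrho=e^{2R}$, and let $C,c$ denote positive absolute constants. In both parts of Theorem 4, $g^N_x(v,v)$ is the mean of $N$ independent copies of

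$$Y(x,v)=\phi'(w\cdot x)^2(w\cdot v)^2,$$

whose expectation is $g_x(v,v)$. Let $X$ be the set of inputs forming the closed hyperbolic ball of radius $R$. We will verify three properties:

1. If $x\in X$ and $g_x(v,v)=1$, then $\mathbb E\,Y^k\le k!\,C^kb^{k-1}$ for all $k\ge2$. Here $b=\varrho$ in part (a), and $b=\sqrt\varrho$ in part (b).
2. For $x\in X$, we have $\|x\|\le\varrho$ and $g_x(v,v)\ge\|v\|^2/(4\varrho^2)$.
3. On $X\times S^{d-1}$, the function $Y$ has a Lipschitz constant $\Lambda(w)$ with $\mathbb E\Lambda\le Cd^{3/2}\varrho^4$.

These properties imply the theorem. By property 1 and Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), the relative error at a fixed pair $(x,v)$ exceeds $\varepsilon/2$ with probability at most $2e^{-cN\varepsilon^2/b}$.

Take an $\eta$-net of $X\times S^{d-1}$ with $\eta=c\,\varepsilon\delta/(d^{3/2}\varrho^6)$. The logarithm of its size is at most $Cd\big(R+\log\frac d{\varepsilon\delta}\big)$. For the stated values of $N$, a union bound shows that with probability at least $1-\delta/2$ the relative error is at most $\varepsilon/2$ on the whole net.

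By Markov's inequality, with probability at least $1-\delta/2$ the mean of the $\Lambda(w_i)$ is at most $2\mathbb E\Lambda/\delta$. Moving from a net point to an arbitrary point then adds an error of at most $4\eta\,\mathbb E\Lambda/\delta\le\varepsilon/(8\varrho^2)$. By property 2, this is at most $\frac\varepsilon2 g_x(v,v)$, as required.

*Part (a).* Write $w\cdot x=rZ$ and $w\cdot v=v_\parallel Z+\|v_\perp\|Z'$, where $Z,Z'$ are independent standard Gaussians. If $g_x(v,v)=1$, then eq. (11) gives $v_\parallel^2\le8(1+r^2)$ and $\|v_\perp\|^2\le4(1+r)$. Using eq. (8),

$$Y\le\tfrac12\psi(rZ)\big(v_\parallel^2Z^2+\|v_\perp\|^2Z'^2\big)\le4(Z^2+1)+2(1+r)\,\psi(rZ)\,Z'^2.$$

Since $\psi^k\le\psi$, eq. (10) shows that the last term has $k$th moment at most $2^k(2k-1)!!\,(1+r)^{k-1}$. The first term has $k$th moment at most $k!\,C^k$. This proves property 1. Property 2 follows from eq. (11). Property 3 holds with $\Lambda=\|w\|^2+\|w\|^3$, because $\psi$ is 2-Lipschitz and bounded by one.

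*Part (b).* Let $w=(\cos\theta,\sin\theta)$ with $\theta$ uniform. For $|t|<1$, define

$$m_k=\mathbb E\,[|\cos\theta|^k\sin^2\theta],\qquad \chi(t)=\sum_{k\ge0}\frac{|t|^k}{m_k},\qquad \phi(t)=\frac12\int_0^t\sqrt{\chi(u)}\,du.$$

Integration by parts gives $\mathbb E|\cos\theta|^{k+2}=(k+1)m_k$. Summing the two resulting power series in eq. (2), we obtain on the unit disc

$$g=\frac{dr^2}{4(1-r)^2}+\frac{r^2\,d\Omega^2}{4(1-r)}=ds^2+\sinh^2\!s\;d\Omega^2,\qquad s=-\tfrac12\log(1-r).$$

Thus $X=\{\|x\|\le1-1/\varrho\}$, and property 2 holds. Only the values of $\phi$ on $|t|\le1-1/\varrho$ are used. We extend it linearly beyond this interval and take $\phi_i=\phi/\sqrt N$.

Restricting to $|\theta|\le(k+1)^{-1/2}$ shows that $m_k\ge c(k+1)^{-3/2}$. Hence $\chi(t)\le C(1-|t|)^{-5/2}$ and $|\chi'(t)|\le C(1-|t|)^{-7/2}$ for $t\ne0$, which gives property 3.

For property 1, take $x=(r,0)$ and put $u=1-r|\cos\theta|$. Then $u\ge1-r$ and $u\ge\frac12\sin^2\theta$. If $g_x(v,v)=1$, it follows that

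$$Y\le Cu^{-5/2}\big[(1-r)^2+(1-r)\sin^2\theta\big]\le Cu^{-1/2}\le C\sqrt\varrho.$$

Since $\mathbb EY=1$, this gives property 1. ∎

## Appendix C. Derivation of the volume inequality

The argument combines random sampling in the manner of Clarkson and Shor (1989) with a weighted form of Seidel's (1995) proof of the asymptotic upper bound theorem for polytopes. By translating and scaling, we may assume that $x_0=0$ and $R=1$.

*Reduction to monotone units.* Define

$$F_i(u)=\int_0^u|\phi_i'(t)|\,dt,\qquad f_i(x)=F_i(w_i\cdot x).$$

The maps $(f_1,\dots,f_N)$ and $\Phi$ have the same speed almost everywhere along any Lipschitz path. Therefore $E$ lies in the closed set $U=\{x:\sum_if_i(x)^2\le1\}$. By the Cauchy–Binet formula,

$$\sqrt{\det g^N}=\Big(\sum_{|I|=d}J_I^2\Big)^{1/2}\le\sum_{|I|=d}J_I,\qquad J_I(x)=\big|\det(w_i)_{i\in I}\big|\prod_{i\in I}F_i'(w_i\cdot x). \tag{15}$$

*A random polyhedron.* Put $a=d/3$, and define

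$$\mu(t)=a\big(t+N^{-1/2}\big),\qquad M(t)=\int_0^t\mu=a\big(t^2/2+tN^{-1/2}\big).$$

For $x\in U$, the Cauchy–Schwarz inequality gives

$$\sum_iM(|f_i(x)|)\le\frac{3a}2=\frac d2. \tag{16}$$

For each of the $2N$ pairs $\alpha=(i,\sigma)$ with $\sigma=\pm1$, let $n_\alpha=\sigma w_i$. Draw independent thresholds $T_\alpha\in(0,\infty]$ with

$$\Pr(T_\alpha>u)=e^{-M(|F_i(\sigma u)|)},\qquad u\ge0.$$

Let $P$ be the polyhedron defined by the constraints $n_\alpha\cdot x\le T_\alpha$. Give constraint $\alpha$ the weight $q_\alpha=1/\mu(t_\alpha)$, where $t_\alpha=|F_i(\sigma T_\alpha)|$, if $T_\alpha<\infty$ and $t_\alpha\le1$. Otherwise set $q_\alpha=0$. Changing variables from $T_\alpha$ to $t_\alpha$, we find

$$\mathbb E\,q_\alpha^2\le\int_0^1\frac{dt}{\mu(t)}=\frac La,\qquad L=\log(1+\sqrt N). \tag{17}$$

Call a set $V$ of $d$ constraints a *corner* if its normals are linearly independent, its thresholds are finite, and the point $x_V$ at which these constraints are tight satisfies all the others strictly. Write $q(V)=\prod_{\alpha\in V}q_\alpha$, and let $Q$ be the sum of $q(V)$ over all corners. We estimate $\mathbb EQ$ from both sides.

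*Lower bound.* Fix a set $I$ for which $(w_i)_{i\in I}$ is a basis, fix signs $\sigma_i$, and let $V=\{(i,\sigma_i):i\in I\}$. On the cone where $\sigma_i\,w_i\cdot x>0$ for all $i\in I$, the point $x_V$ has density

$$J_I(x)\prod_{i\in I}\mu(|f_i(x)|)\,e^{-M(|f_i(x)|)}.$$

Given $x_V=x$, the opposite constraints $(i,-\sigma_i)$ hold automatically. The remaining constraints all hold strictly with probability $\prod_{j\notin I}e^{-M(|f_j(x)|)}$. For $x\in U$, the weight $q(V)$ cancels the factors of $\mu$. Summing over the signs and over $I$, and using eqs. (15) and (16), we obtain

$$\mathbb EQ\;\ge\;\int_U\sum_IJ_I(x)\,e^{-\sum_jM(|f_j(x)|)}\,dx\;\ge\;e^{-d/2}\operatorname{Vol}(E). \tag{18}$$

*Upper bound.* Fix a vector $\ell$ whose coefficients are all nonzero in every basis formed from the $w_i$. For a corner $V$, write $\ell=\sum_{\alpha\in V}c_\alpha n_\alpha$. Split $V$ into $V^+$ and $V^-$ according to the sign of $c_\alpha$.

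Consider the face of $P$ on which the constraints in $V^-$ are tight. On this face, $\ell\cdot x$ equals a constant plus $\sum_{\alpha\in V^+}c_\alpha\,n_\alpha\cdot x$, so it is maximized at $x_V$ and nowhere else. Thus $V^-$ determines $x_V$, and hence $V$. Minimizing instead shows that $V^+$ also determines $V$.

Let $e_k$ be the $k$th elementary symmetric polynomial in the numbers $q_\alpha^2$. Since both $V\mapsto V^+$ and $V\mapsto V^-$ are injective, the Cauchy–Schwarz inequality gives

$$Q=\sum_{k=0}^d\ \sum_{V:\,|V^+|=k}q(V^+)\,q(V^-)\;\le\;\sum_{k=0}^d\sqrt{e_k\,e_{d-k}}.$$

By independence and eq. (17), $\mathbb E\,e_k\le(2NL/a)^k/k!$. Two more applications of Cauchy–Schwarz yield

$$\mathbb EQ\le\Big(\frac{2NL}a\Big)^{d/2}\sum_{k=0}^d\frac1{\sqrt{k!\,(d-k)!}}\le\Big(\frac{6NL}d\Big)^{d/2}\sqrt{\frac{(d+1)2^d}{d!}}\le\Big(\frac{6NL}d\Big)^{d/2}\Big(\frac{4e}d\Big)^{d/2}. \tag{19}$$

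The last step uses $d+1\le2^d$ and $d!\ge(d/e)^d$.

Together, eqs. (18) and (19) give $\operatorname{Vol}(E)\le(6e^2NL/d)^{d/2}\,(4/d)^{d/2}$. The unit ball contains a cube of side $2/\sqrt d$, so $(4/d)^{d/2}\le\omega_d$. Since $6e^2<45$, eq. (13) follows. ∎

## References

Amari, S. & Wu, S. (1999). Improving support vector machine classifiers by modifying kernel functions. *Neural Networks*, 12(6):783–789.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Burges, C. J. C. (1999). Geometry and invariance in kernel based methods. In *Advances in Kernel Methods: Support Vector Learning*. MIT Press.

Cho, Y. & Saul, L. K. (2009). Kernel methods for deep learning. In *Advances in Neural Information Processing Systems 22*, pages 342–350.

Cho, Y. & Saul, L. K. (2011). Analysis and extension of arc-cosine kernels for large margin classification. arXiv:1112.3712.

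Clarkson, K. L. & Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421.

Kratsios, A., Hong, R., & Sáez de Ocáriz Borde, H. (2023). Capacity bounds for hyperbolic neural network representations of latent tree structures. arXiv:2308.09250.

Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Annals of Mathematics*, 63(1):20–63.

Nickel, M. & Kiela, D. (2017). Poincaré embeddings for learning hierarchical representations. In *Advances in Neural Information Processing Systems 30*.

Petersen, P. (2016). *Riemannian Geometry*, third edition. Springer.

Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., & Ganguli, S. (2016). Exponential expressivity in deep neural networks through transient chaos. In *Advances in Neural Information Processing Systems 29*.

Seidel, R. (1995). The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Computational Geometry*, 5(2):115–116.

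Simon, J. B., Anand, S., & DeWeese, M. R. (2022). Reverse engineering the neural tangent kernel. In *Proceedings of the 39th International Conference on Machine Learning*.

Williams, C. K. I. (1998). Computation with infinite neural networks. *Neural Computation*, 10(5):1203–1216.

Wu, D., Hung, Y.-C., Yuille, B., Fitzgerald, J. E., & Liu, H. (2026). Hyperbolic neural population geometry benefits computation. arXiv:2606.10238.

Zavatone-Veth, J. A., Yang, S., Rubinfien, J. A., & Pehlevan, C. (2023). How does training shape the Riemannian geometry of neural network representations? arXiv:2301.11375.
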